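# How Many Shifts Does a Support Correlation Filter Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support correlation filter (SCF) is a support vector machine (SVM) trained on all $N$ cyclic shifts of one image. It was introduced to avoid the sampling and budgeting that cost earlier SVM trackers accuracy. In this paper, we determine how much accuracy a budget has to cost. When the unshifted image is the only positive sample, the worst-case number of support vectors needed for relative accuracy $\epsilon\in[1/N,1/2]$ is
$$\Theta\!\left(\frac{\log N}{\epsilon\log(1/\epsilon)}\right).$$
The upper bound holds for every image, circulant kernel and trade-off parameter. It does not involve the margin, whereas dimension-free bounds for general data must. We also show that an ordinary SVM trained on $O(\epsilon^{-1}\log N)$ suitable shifts solves the dense problem to accuracy $\epsilon$. For several positive shifts, a greedy algorithm attains a logarithmic budget times a factor that compares the spread of the positives with the margin.

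## I. Introduction

SVM-based trackers limit their work in two ways. They *sample* the translated patches, and they put a *budget* on the number of support vectors [2]. Correlation filters need neither device, because the Fourier transform diagonalizes ridge regression on all cyclic shifts [3].

Zuo, Wu, Lin, Zhang and Yang [1] carried dense sampling over to the SVM. Their SCF uses the circulant structure to make each pass over the data cheap. This leaves a question about the model itself: how many of the shifts does it need? General SVM theory answers with the squared ratio of the data diameter to the margin. Neighboring shifts of a smooth image are almost equal, so this ratio can exceed the number of shifts.

In this paper, we show that the group structure also makes almost all shifts redundant. First, for one positive shift, we find the optimal budget up to a constant factor (Theorems 1 and 4). Second, in the same setting, we bound the number of shifts that must be sampled, either by choice or at random (Theorem 2). Third, we give an algorithm for general symmetric labels, including the radial labels of [1] (Theorem 3). The upper bounds rest on one inequality, which says that the shifts have logarithmic effective dimension under every weighting (Lemma 1).

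## II. Related Work and Problem Context

### A. Sparse support vector machines

Clarkson [5] and Gärtner and Jaggi [6] show that an $\epsilon$-approximate SVM needs $O(E/\epsilon)$ support vectors, where $E$ is a squared diameter-to-margin ratio. This is tight for general data [6]. The optimally sparse classifiers of Cotter *et al.* [7] also have margin-dependent size. Work on circulant data [1], [3], [4] accelerates training on all shifts but does not bound how many are needed.

### B. Sparsification on groups

Cayley graphs can be spectrally approximated with few generators. This was shown for $\mathbb F_2^d$ in [8] and for all finite groups in [9], [10]. Building on Reis and Rothvoss [12], Basu, Kothari, Meka and Tudose [11] proved that $O(\epsilon^{-2}\log N)$ generators suffice on an abelian group of order $N$. Although it does not concern SVMs, this is the closest result to ours, and Section IV-C compares the two.

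Our proofs borrow several tools. Controlling translates of a random walk by its entropy growth is an idea from geometric group theory [13], [14]. We also use D-optimal design [15], the minimax concave penalty [16], forward-backward selection [17], a leave-one-out inequality of the type in [18], and the two-phase greedy analysis of [5], [6].

## III. Sampling and Budgeting of Support Correlation Filters

We first formulate the problem and state the main inequality. We then treat budgeting, sampling and several positive shifts. Proofs are given in the Appendix. Throughout, $0<\epsilon\le1/2$, logarithms are natural, and implied constants are absolute.

### A. Problem formulation

Let $\Gamma$ be a finite abelian group of order $N\ge2$. For an $n\times n$ image, $\Gamma=\mathbb Z_n^2$. The shift $t$ has a feature vector $\phi_t$, and $\phi_s^\top\phi_t=K(s-t)$. This covers the linear, multi-channel and kernelized models of [1].

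The labels are $y_t=1$ on $P$ and $y_t=-1$ on $Q$. Here $P=-P$ and $Q=-Q$ are disjoint and nonempty, and $0\in P$. Other shifts are discarded. With $f(t)=w^\top\phi_t+b$, the SCF minimizes
$$F(w,b)=\|w\|_2^2+C\sum_{t\in P\cup Q}(1-y_tf(t))_+^2 .$$

A vector $\alpha\ge0$ on $P\cup Q$ is *feasible* if $\sum y_t\alpha_t=0$. It defines $w=\sum y_t\alpha_t\phi_t$, and its nonzero entries are the support vectors. Write $|\alpha|=\sum\alpha_t$ and
$$W=\|w\|_2^2+\|\alpha\|_2^2/C,\qquad \mathcal D=2|\alpha|-W,\qquad g_t=y_tf(t)+\alpha_t/C .$$
By duality, $F^*:=\min F=\max\mathcal D$. At the optimum, $g_t\ge1$ for all labeled $t$, with equality at support vectors, and $W=|\alpha|$.

**Definition 1.** A feasible $\alpha$ with a bias $b$ is *$\epsilon$-accurate* if $W\le|\alpha|$ and $g_t\ge1-\epsilon$ for all $t\in P\cup Q$.

Such a pair nearly solves both the primal and the dual problem on all shifts, since
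$$(1-\epsilon)^2F^*\le(1-\epsilon)^2F\Big(\frac{w}{1-\epsilon},\frac{b}{1-\epsilon}\Big)\le W\le\mathcal D\le F^*. \tag{1}$$

**Fourier form.** Expand $G(t)=K(t)+\mathbf 1_{t=0}/C$ in characters as $G(t)=\sum_\chi S(\chi)\chi(t)$. The spectrum $S$ is positive and even. For real functions of $\chi$, define
$$\langle u,v\rangle=\sum_\chi S(\chi)u(\chi)v(\chi),\qquad a_t(\chi)=1-\operatorname{Re}\chi(t)\in[0,2].$$
Norms without a subscript refer to this inner product.

For feasible $\alpha$, put $u=-\sum y_t\alpha_ta_t=\operatorname{Re}\sum y_t\alpha_t\chi(t)$. Since $W=\sum_\chi S(\chi)|\sum_t y_t\alpha_t\chi(t)|^2$, we have $W\ge\|u\|^2$. If $\alpha$ is even, then
$$W=\|u\|^2,\qquad y_tg_t=b'-\langle u,a_t\rangle,\qquad b'=b+\langle u,1\rangle. \tag{2}$$
Symmetrizing $\alpha$ preserves $u$ and at most doubles the support. In particular, the unique dual optimum is even. The *margin* $\gamma=2/\sqrt{F^*}$ is the distance between the convex hulls of $\{a_s\}_{s\in P}$ and $\{a_t\}_{t\in Q}$.

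For weights $\lambda\ge0$ on $\Gamma\setminus\{0\}$, define
$$z_\lambda=\sum_t\lambda_ta_t,\qquad A_\lambda=\sum_t\lambda_t\,a_t\otimes a_t,\qquad V(\lambda)=2|\lambda|-\|z_\lambda\|^2,$$
where $(a\otimes a)v=\langle a,v\rangle a$.

**One positive shift.** The case $P=\{0\}$ arises in [1] when the upper label threshold is near the peak of the confidence map. Given $\lambda$ on $Q$, take $\alpha_t=\lambda_t+\lambda_{-t}$, $\alpha_0=2|\lambda|$ and $b'=1$. Then
$$\mathcal D=4V(\lambda),\qquad g_0=1,\qquad g_t=2\langle z_\lambda,a_t\rangle-1\quad(t\in Q). \tag{3}$$

### B. Effective dimension of the shifts

**Lemma 1** (Effective dimension). *If $\nu\ge0$, $A_\nu\preceq I$ and $0<\eta\le1$, then*
$$\operatorname{tr}A_\nu(A_\nu+\eta I)^{-1}\le\frac{2^{13}\log N}{\eta\log(e/\eta)}.$$

The bound is uniform over the weights $\nu$ on shifts and $S$ on frequencies, although the rank of $A_\nu$ can be of order $N$. We write $L=2^{14}\log N$ from now on.

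### C. Budgeting

**Theorem 1** (Budget). *Let $P=\{0\}$. For every $K$, $C$ and $Q$, there is an $\epsilon$-accurate SCF with*
$$O\!\left(\frac{\log N}{\epsilon\log(1/\epsilon)}\right)$$
*support vectors. It satisfies $1-\epsilon\le g_t\le1$ at each of them.*

Some approximation is necessary. For an image with a single nonzero pixel, every labeled shift is a support vector of the exact solution.

### D. Sampling

Theorem 1 chooses the coefficients as well as the shifts. A sampler chooses only the shifts and leaves the rest to an ordinary solver. For nonempty $T\subseteq Q$, let $f_T$ be the exact SCF trained on $\{0\}\cup T\cup(-T)$, with the same $C$ and no reweighting.

**Theorem 2** (Sampling). *Let $P=\{0\}$.*

1. *There is a set $T$ with $|T|\le2L/\epsilon$ such that $f_T$, with its dual vector, is $\epsilon$-accurate for the dense problem.*
2. *Let $T$ consist of $j\ge1$ independent draws from any distribution on $Q$, and let $t$ be a further draw. The expected hinge loss on unseen shifts satisfies*
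$$\mathbb E\big[(1+f_T(t))_+\,\mathbf 1_{t\notin\pm T}\big]\le\frac{2L}{j+1}.$$

### E. Several positive shifts

For general $P$, define
$$\Delta=\max_{s\in P}\|a_s\|,\qquad\kappa=(1+\Delta/\gamma)^2 .$$
We have $\|a_s\|^2\le\|\phi_0-\frac12(\phi_s+\phi_{-s})\|_2^2+2/C$. Thus $\Delta$ measures second differences within the positive region only, and $\kappa=1$ when $P=\{0\}$.

Algorithm 1 keeps weights $\beta_{ts}\ge0$ on $Q\times P$, with $u=\sum\beta_{ts}(a_t-a_s)$. The symmetrized marginals of $\beta$ form a feasible $\alpha$ with $|\alpha|=2|\beta|$ and $\mathcal D=4|\beta|-\|u\|^2$. Every even feasible $\alpha$ arises in this way.

**Algorithm 1** (Budgeted SCF training). The input is $\epsilon$ and a scale $\rho>0$. Put $\eta=\epsilon/6$ and $\omega_t=1+\|a_t\|/\rho$.

1. Start from $\lambda=0$. While some $t\in Q$ has $\langle z_\lambda,a_t\rangle<\|a_t\|$, add $1/\|a_t\|$ to $\lambda_t$.
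2. Start from $\beta=0$. While
$$\delta:=\max_{t\in Q,\,s\in P}\frac{2-\langle u,a_t-a_s\rangle}{\omega_t}>\eta,$$
add $\delta/(\rho^2\omega_t)$ to a maximizing $\beta_{ts}$, and then multiply $\beta$ by $2|\beta|/\|u\|^2$.
3. Add $\eta\lambda_t/\rho$ to each $\beta_{t0}$, and return $(1+2\eta)^{-2}\beta$.

**Theorem 3** (General labels). *Suppose $\sqrt L(\gamma+\Delta)\le\rho\le2\sqrt L(\gamma+\Delta)$. With a suitable bias, the output of Algorithm 1 is $\epsilon$-accurate and has $O(\kappa\epsilon^{-1}\log N)$ support vectors. Given $K$, it takes $O(\kappa\epsilon^{-1}N\log N)$ arithmetic operations. Searching for $\rho$ multiplies this cost by $O(\log L)$.*

## IV. Evaluation of the Bounds

### A. Lower bounds

**Theorem 4** (Optimality). *Let $n\ge2$, $N=n^2$, $C>0$ and $1/N\le\epsilon\le1/2$. Take the linear kernel, $P=\{0\}$ and $Q=\mathbb Z_n^2\setminus\{0\}$. There is a real $n\times n$ image for which every feasible $\alpha$ with $\mathcal D\ge(1-\epsilon)^2F^*$ has*
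$$\Omega\!\left(\frac{\log N}{\epsilon\log(1/\epsilon)}\right)$$
*nonzero entries.*

By (1), Theorem 1 is therefore sharp for every image size. Part 1 of Theorem 2 is sharp up to the factor $\log(1/\epsilon)$.

The factor $\kappa$ in Theorem 3 cannot be replaced by a function of $|P|$. For even $n\ge4$, take
$$x(i,j)=(-1)^i(\mathbf 1_{j=0}-1/n),\qquad P=\{0,\pm(1,0)\},\qquad Q=\{(0,j):j\ne0\}.$$
The convex hull of the positives is the segment $[-x,x]$. The negatives are the vertices of a simplex that meets this segment only at its barycenter. As $C\to\infty$, we have $F^*\to\infty$, while $\mathcal D$ stays bounded if any negative is omitted. For large $C$, all $\sqrt N-1$ negatives are therefore needed.

### B. Comparisons with SVM coresets

For one positive shift, Theorem 2 replaces the ratio $E$ of [5], [6] by $\log N$. For the image $\cos(2\pi i/n)+\cos(2\pi j/n)$ with the labels of Theorem 4 and large $C$, we have $\gamma\le\|a_{(1,0)}\|=O(\|x\|_2/N)$. Hence $E=\Omega(N^2)$, and the general bound says nothing.

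### C. Comparisons with Cayley sparsifiers

The values of $z_\lambda$ are the Laplacian eigenvalues of a weighted Cayley graph. By [11, Theorem 1.5], there is $\lambda'$ on $O(\epsilon^{-2}\log N)$ shifts in the support of the optimal $\lambda$ with $(1-\epsilon)z_\lambda\le z_{\lambda'}\le(1+\epsilon)z_\lambda$ pointwise. Since $a_t\ge0$, equation (3) turns this into a budget of $O(\epsilon^{-2}\log N)$.

Theorem 1 improves that consequence by the factor $\epsilon^{-1}\log(1/\epsilon)$. The sparsifier argument also does not control the SVM retrained on the selected shifts, which is the subject of Theorem 2.

## V. Conclusions

Separating an image from its own shifts requires a logarithmic number of support vectors at any fixed accuracy, whatever the margin. We have determined the exact order of this number and extended the upper bound to sampling and to several positives.

The results are asymptotic. The constants are too large to prescribe budgets for practical patch sizes, and no tracking experiments were run. Theorem 1 and part 1 of Theorem 2 are existence statements. It remains open whether a fast algorithm, or sampling alone, can gain the factor $\log(1/\epsilon)$.

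## Appendix: Analysis

### A. Effective dimension

We construct a random walk on $\Gamma$ whose entropy grows in proportion to the effective dimension. That entropy cannot exceed $\log N$.

**Proposition 1.** *Let $n_t$ be independent Poisson variables with means $q_t$. Let $X\in\Gamma$ be the sum of $n_t$ copies of each $t$, all with independent fair signs. Put $Y=\sum(n_t-q_t)a_t$. At every character,*
$$\mathbb E\,a_X\le z_q,\qquad\mathbb E(a_X-Y)^2\le4z_q^2 .$$

*Proof.* Fix $\chi$, and write $z=z_q$ and $\sigma=\sum q_ta_t^2\le2z$. The Poisson generating function gives
$$\mathbb E\chi(X)=e^{-z},\qquad\mathbb E\chi(X)^2=e^{-(4z-2\sigma)}.$$
Hence $\mathbb Ea_X=1-e^{-z}\le z$.

Given the counts, $a_X$ has mean $1-\prod(1-a_t)^{n_t}$. The identity $\mathbb E[(n_t-q_t)(1-a_t)^{n_t}]=-q_ta_te^{-q_ta_t}$ then yields $\mathbb E[a_XY]=\sigma e^{-z}$. Also $\mathbb EY^2=\sigma$. Therefore
$$\mathbb E(a_X-Y)^2=\tfrac32-2(1+\sigma)e^{-z}+\tfrac12e^{-(4z-2\sigma)}+\sigma .$$
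For $h\ge0$ we have $1-h\le e^{-h}\le1-h+h^2/2$. So the right side is at most $4z^2-\sigma(2z-\sigma)\le4z^2$. ∎

*Proof of Lemma 1.* Assume $\nu\ne0$, and let $t$ range over its support. Put
$$A=A_\nu,\quad R=\eta(A+\eta I)^{-1},\quad r_t=\langle a_t,Ra_t\rangle>0,\quad m=\sum\nu_tr_t=\operatorname{tr}AR. \tag{4}$$
Then $R\preceq I$, $RAR\preceq\eta R$ and $\|Ra_t\|^2\le r_t$. We must show that $m\log(e/\eta)\le2^{13}\log N$.

**The walk.** Let $c=2^{-10}$. Start at $X_0=0$, and at time $\tau$ jump by $\pm t$, with a fair sign, at rate
$$\dot q_t(\tau)=c\,\nu_t\,\mathbf 1_{r_t<\tau\le2r_t}.$$
The integrated rates satisfy $q_t(\tau)\le c\nu_tr_t\mathbf 1_{r_t<\tau}$. Put $z_\tau=\sum q_t(\tau)a_t$ and $U(\tau)=\sum_{r_t<\tau}\nu_tr_t^2$. Then
$$\int_0^\infty\frac{U(\tau)}{\tau^2}d\tau=m,\qquad\sum q_tr_t\le cU,\qquad\|z_\tau\|^2\le\sum\frac{q_t^2}{\nu_t}\le c^2U, \tag{5}$$
where the bound on $\|z_\tau\|$ uses $A\preceq I$. Since $\mathbb E\langle Y,RY\rangle=\sum q_tr_t$, Proposition 1 and the triangle inequality give
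$$\mathbb E\langle a_{X_\tau},Ra_{X_\tau}\rangle\le\big(\sqrt{cU}+2c\sqrt U\big)^2\le2cU. \tag{6}$$

**A test for one jump.** Define
$$E_t=\{x\in\Gamma:|\langle Ra_t,a_x\rangle|\ge r_t/4\},\qquad E_t'=\{x\in\Gamma:\langle Ra_t,a_xa_t\rangle>r_t/2\},$$
where $a_xa_t$ is the pointwise product. The cosine addition formula reads
$$\tfrac12(a_{x+t}+a_{x-t})=a_t+a_x-a_xa_t .$$
Pair both sides with $Ra_t$. If $x\notin E_t\cup E_t'$, the result is at least $r_t/4$, so at least one of $x\pm t$ lies in $E_t$.

Draw $(t,\tau)$ with probability density $\dot q_t(\tau)/(cm)$, independently of the walk. On the support of this density, $r_t\ge\tau/2$. By Markov's inequality and (6),
$$\sum_t\dot q_t\Pr(X_\tau\in E_t)\le\frac{64c}{\tau^2}\,\mathbb E\langle a_{X_\tau},RARa_{X_\tau}\rangle\le\frac{128c^2\eta\,U(\tau)}{\tau^2}.$$
By (5), the overall probability $p_0$ that $X_\tau\in E_t$ is at most $128c\eta=\eta/8$.

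If $x\in E_t'$, then $\|a_xa_t\|^2>r_t/4$. Since $a_x$ and $a_t$ take values in $[0,2]$, Proposition 1 gives $\mathbb E\|a_{X_\tau}a_t\|^2\le4\langle z_\tau,a_t\rangle$. Hence
$$\sum_t\dot q_t\Pr(X_\tau\in E_t')\le\frac{32}{\tau}\langle z_\tau,\dot z_\tau\rangle=\frac{16}{\tau}\frac{d}{d\tau}\|z_\tau\|^2 .$$
The function $z_\tau$ is zero near $0$ and eventually constant. Integration by parts and (5) bound the integral of the right side by $16c^2m$. So the overall probability that $X_\tau\in E_t'$ is at most $1/64$.

It follows that, with a fair sign, $X_\tau\pm t\in E_t$ has probability
$$p_1\ge\tfrac12\big(1-\tfrac18-\tfrac1{64}\big)>0.4 .$$

**Entropy growth.** Let $\mu_\tau$ be the law of $X_\tau$, and let $\mu_\tau^t$ be the law of $X_\tau\pm t$. Between consecutive times at which a rate changes, $\mu_\tau$ is positive on a fixed subgroup containing all active jumps. On such an interval, the equation $\dot\mu_\tau=\sum\dot q_t(\mu_\tau^t-\mu_\tau)$ gives
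$$\frac d{d\tau}H(\mu_\tau)=\sum_t\dot q_t\big[\mathrm{KL}(\mu_\tau^t\|\mu_\tau)+H(\mu_\tau^t)-H(\mu_\tau)\big]\ge\sum_t\dot q_t\,\mathrm{KL}(\mu_\tau^t\|\mu_\tau).$$
The inequality holds because the entropy $H$ is concave and translation invariant.

Now integrate over $\tau$, apply data processing with the sets $E_t$, and use joint convexity of KL. We obtain
$$\frac{\log N}{cm}\ge\mathrm{KL}\big(\mathrm{Ber}(p_1)\,\|\,\mathrm{Ber}(p_0)\big)\ge0.4\log\frac8\eta-\log2\ge\frac18\log\frac e\eta .\qquad∎$$

**Proposition 2.** *Let $\lambda\ge0$.*

1. *If $\langle z_\lambda,a_t\rangle\le1$ on the support of $\lambda$, then $A_\lambda\preceq I$ and $\sum\lambda_t\|a_t\|^2\le L$.*
2. *In all cases, $\sum\lambda_t\|a_t\|\le\sqrt L\,\|z_\lambda\|$.*

*Proof.* Write $z=z_\lambda$, and put $\nu_t=\lambda_t/\langle z,a_t\rangle$ on the support of $\lambda$. For such $t$, the function $a_t$ is nonnegative and vanishes wherever $z$ does. For any $v$, Cauchy–Schwarz on the support of $z$ gives $\langle a_t,v\rangle^2\le\langle a_t,z\rangle\langle a_t,v^2/z\rangle$. Multiplying by $\nu_t$ and summing yields $A_\nu\preceq I$.

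Lemma 1 with $\eta=1$ now gives $\operatorname{tr}A_\nu\le L$. Part 1 follows because $\lambda\le\nu$ in that case. For part 2,
$$\Big(\sum\lambda_t\|a_t\|\Big)^2\le\Big(\sum\nu_t\|a_t\|^2\Big)\Big(\sum\lambda_t\langle z,a_t\rangle\Big)\le L\|z\|^2.\qquad∎$$

### B. Budgeting

*Proof of Theorem 1.* Let $\eta=\epsilon/2$. The set $\mathcal K=\{\nu\in\mathbb R_+^Q:A_\nu\preceq I\}$ is compact and convex. Choose $\nu\in\mathcal K$ maximizing $\log\det(A_\nu+\eta I)$. Define $R$, $m$ and $r_t$ by (4), now for all $t\in Q$. Then $\operatorname{tr}(I-R)=m/\eta$, and first-order optimality gives
$$\sum\lambda_tr_t\le m\qquad\text{for all }\lambda\in\mathcal K. \tag{7}$$

Next, let $\lambda\in\mathbb R_+^Q$ maximize
$$V(\lambda)-2\sum_t\int_0^{\lambda_t}(\eta-2r_t\xi)_+\,d\xi .$$
A maximizer exists because $\|z_\lambda\|^2\ge\sum\lambda_t^2\|a_t\|^2$. The first-order conditions are
$$\langle z_\lambda,a_t\rangle\ge1-(\eta-2r_t\lambda_t)_+,$$
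with equality when $\lambda_t>0$. By (3), $g_t\ge1-\epsilon$ for all labeled $t$, and $g_t\le1$ at support vectors. Hence $W=\sum\alpha_tg_t\le|\alpha|$, and the filter is $\epsilon$-accurate. Proposition 2 also gives $\lambda\in\mathcal K$.

By (7), at most $2m/\eta$ shifts have $2r_t\lambda_t\ge\eta$. Let $T$ be the rest of the support. The objective is locally quadratic in the coordinates of $T$, so its Hessian in these coordinates is negative semidefinite. This says that the Gram matrix of $\{a_t/\sqrt{2r_t}\}_{t\in T}$ dominates the identity. These vectors are therefore independent, and
$$\sum_{t\in T}\frac{a_t\otimes a_t}{2r_t}\succeq\Pi,$$
where $\Pi$ is the orthogonal projection onto their span. Taking the trace against $R$ gives
$$|T|/2\ge\operatorname{tr}\Pi R\ge|T|-\operatorname{tr}(I-R)=|T|-m/\eta .$$
Thus $|T|\le2m/\eta$, and $\alpha$ has at most $1+8m/\eta$ nonzero entries. Lemma 1 bounds $m/\eta$. ∎

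### C. Sampling

*Proof of Theorem 2.* Keep one representative of each pair $\pm t$. Let $V_T$ be the maximum of $V$ over weights supported on $T$. Write $\lambda^T$ for the maximizer and $z_T$ for $z_{\lambda^T}$. By (3), these describe $f_T$, and
$$1+f_T(t)=2(1-\langle z_T,a_t\rangle)\qquad(t\notin T).$$
Optimality gives $\langle z_T,a_t\rangle\ge1$ on $T$, with equality on the support. By Proposition 2,
$$\sum_{t\in T}\lambda_t^T\|a_t\|^2\le L. \tag{8}$$
Optimizing one new coordinate, or setting one coordinate to zero, gives respectively
$$V_{T\cup t}-V_T\ge\frac{(1-\langle z_T,a_t\rangle)_+^2}{\|a_t\|^2},\qquad V_T-V_{T\setminus t}\le(\lambda_t^T)^2\|a_t\|^2. \tag{9}$$

For part 1, let $\eta=\epsilon/2$ and choose $T$ maximizing $V_T-\sum_{t\in T}\eta^2/\|a_t\|^2$. No insertion improves this quantity, so $\langle z_T,a_t\rangle\ge1-\eta$ for all $t\in Q$. Hence $T$ is nonempty and $f_T$ is $\epsilon$-accurate. No deletion improves it either, so $\lambda_t^T\|a_t\|^2\ge\eta$ on $T$. Now (8) gives $|T|\le L/\eta$.

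For part 2, let $T'$ be the set of all $j+1$ draws. For $t\in T'$, the two inequalities in (9) combine to give
$$(1-\langle z_{T'\setminus t},a_t\rangle)_+\le\lambda_t^{T'}\|a_t\|^2 .$$
A draw that is left out counts as unseen only if its pair $\pm t$ was drawn once. By (8), the $j+1$ leave-one-out losses sum to at most $2L$. Exchangeability completes the proof. ∎

### D. Several positive shifts

*Proof of Theorem 3.* We treat the three steps of Algorithm 1 in order.

**Step 1.** Each update raises $\|z_\lambda\|^2$ by at most $3$ and $\sum\lambda_t\|a_t\|$ by exactly $1$. After $j$ updates, Proposition 2 gives $j^2\le3Lj$. So there are at most $3L$ updates. At the end, $\|z_\lambda\|\le3\sqrt L$ and $\langle z_\lambda,a_t\rangle\ge\|a_t\|$ on $Q$.

**Step 2.** An optimal $\beta^*$ has $|\beta^*|=F^*/2$ and $\|u^*\|=\gamma|\beta^*|$. By Proposition 2,
$$\sum\beta_{ts}^*\|a_t\|\le\sqrt L\,\Big\|u^*+\sum\beta_{ts}^*a_s\Big\|\le\sqrt L(\gamma+\Delta)|\beta^*|. \tag{10}$$
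Hence $\sum\beta_{ts}^*\omega_t\le F^*$.

At every test of the loop, $\|u\|^2=2|\beta|=\mathcal D$, so $\nabla\mathcal D\cdot\beta=0$. By concavity, the gap $h=F^*-\mathcal D$ satisfies
$$h\le\nabla\mathcal D\cdot\beta^*\le2\delta F^* .$$
Since $\|a_t-a_s\|\le\rho\omega_t$, an update gains at least $\delta^2/\rho^2\ge h^2/(2F^*\rho)^2$. After $j$ updates we therefore have $h\le(2F^*\rho)^2/j$.

Every update also gains at least $\eta^2/\rho^2$. If $2j$ updates occur, then $j\eta^2/\rho^2\le(2F^*\rho)^2/j$. This gives $j\le2F^*\rho^2/\eta\le32L\kappa/\eta$.

**Step 3.** When the loop ends, $\|u\|^2\ge(1-2\eta)F^*$, so $\|u\|\ge1.5/\gamma$. The vector $u'=u+(\eta/\rho)z_\lambda$ satisfies
$$\|u'\|\le\|u\|+3\eta/\gamma\le(1+2\eta)\|u\|$$
and, for all $t\in Q$ and $s\in P$,
$$\langle u',a_t-a_s\rangle\ge2-\eta\omega_t+\frac\eta\rho\big(\|a_t\|-3\sqrt L\Delta\big)\ge2-4\eta .$$
After scaling by $\theta=(1+2\eta)^{-2}$, we have $W=\theta^2\|u'\|^2\le\theta\|u\|^2\le|\alpha|$. Every pair is separated by at least $\theta(2-4\eta)\ge2(1-\epsilon)$. By (2), some bias makes all $g_t\ge1-\epsilon$.

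**Cost.** Each update adds $O(1)$ support vectors. It costs $O(N)$ operations, because
$$\langle a_s,a_t\rangle=G(0)-G(s)-G(t)+\tfrac12\big(G(s+t)+G(s-t)\big)$$
and the maximizing $s$ does not depend on $t$.

To find $\rho$, put $r=\min_{t\in Q}\|a_t\|$. By (10), $\gamma\le r\le\sqrt L(\gamma+\Delta)$. Thus $\sqrt L(\gamma+\Delta)$ lies between $(r+\Delta)/2$ and $\sqrt L(r+\Delta)$, and one of $O(\log L)$ dyadic values of $\rho$ is valid. Run these in lockstep and return the first output that satisfies Definition 1. That run makes no more updates than a valid one. ∎

### E. Lower bound

*Proof of Theorem 4.* Let $p=\alpha|_Q/\alpha_0$. This is a probability vector, say with $k$ atoms. Maximizing over $\alpha_0$ gives $\mathcal D\le4/W_p$, where
$$W_p=\sum_\chi S(\chi)\Big|1-\sum_tp_t\chi(t)\Big|^2\ge\|z_p\|^2 .$$
The hypothesis therefore implies
$$\|z_p\|\le\sqrt{W_p}\le(1+2\epsilon)\gamma. \tag{11}$$
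Put $\ell=\lceil100/\epsilon\rceil$, $B=\ell^2$, $J=\lfloor\log n/(3\log B)\rfloor$ and $M=B^J$.

If $J=0$, then $\log N=O(\log(1/\epsilon))$. For an image with one nonzero pixel, (11) gives
$$1+\frac1k\le(1+2\epsilon)^2\Big(1+\frac1{N-1}\Big)\le1+14\epsilon,$$
which suffices. Assume from now on that $J\ge1$.

**The spectrum.** We first compute norms and the margin for a measure $S^0$, and realize it by an image at the end. For $0\le i<J$, *block $i$* puts mass $1/B$ on each horizontal frequency $l/B^{i+1}$, $0\le l<B$, rounded to the nearest multiple of $1/n$. Two *guards* put masses $\sigma_1^2$ and $\sigma_2^2$ on the frequencies $(1/n,0)$ and $(0,1/n)$, where
$$\sigma_1\big(1-\cos(2\pi M/n)\big)=\sigma_2\big(1-\cos(2\pi/n)\big)=\ell/3 .$$
Masses at coinciding frequencies add.

Call a negative shift *near* if it has the form $(t,0)$ with $|t|<M$, and *far* otherwise. For weights of total mass at most $1$ on near shifts, rounding changes the norm over the blocks by at most
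$$\pi M\sqrt J/n\le1/(2\ell\sqrt J). \tag{12}$$
This uses $2\pi\ell JM\le M^3\le n$. For weights $q\ge0$ on $\mathbb Z_B\setminus\{0\}$, Parseval's identity gives
$$\frac1B\sum_{l}\Big(\sum_jq_j\Big(1-\cos\frac{2\pi lj}B\Big)\Big)^2=|q|^2+\sum_j\Big(\frac{q_j+q_{-j}}2\Big)^2\ge|q|^2+\frac12\sum_jq_j^2. \tag{13}$$

**The margin.** Take uniform weights on the shifts $(jB^i,0)$ with $1\le j\le\ell$ and $0\le i<J$. In the unrounded block $i$, the shifts of scale $B^i$ contribute a function of norm $J^{-1}\sqrt{1+1/(2\ell)}$, by (13). Larger scales contribute zero. Smaller scales contribute at most $2\pi^2\ell^2/(J(B^2-1))$ pointwise. Each block thus has norm at most $(1+1/(2\ell))/J$.

A near shift contributes at most $\frac\ell3\cdot\frac{\pi^2}4(t/M)^2$ to the first guard, and the average of this quantity is at most $1/(J\ell)$. The second guard receives zero. Together with (12), this gives
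$$\sqrt J\,\gamma\le1+2/\ell. \tag{14}$$

**Sparse weights.** Suppose $k\le J/(32\epsilon)$, and let $\xi$ be the mass of $p$ on far shifts. Each far shift contributes at least $\ell/3$ to one of the guards. So the guards contribute at least $\frac12(\ell\xi/3)^2\ge\ell\xi^2$ to $\|z_p\|^2$.

Since all $a_t\ge0$, discarding terms can only decrease the norm. Discard the far shifts from the blocks and undo the rounding. Write each near shift as $(jB^i,0)$ with $B\nmid j$, and keep it only in block $i$. By (13) and Cauchy–Schwarz, the resulting squared norm is at least
$$(1-\xi)^2\Big(\frac1J+\frac1{2k}\Big)+\ell\xi^2\ge\Big(\frac J{1+16\epsilon}+\frac1\ell\Big)^{-1}\ge\frac{(1+3\epsilon)^2}J .$$
The last step uses $1/\ell\le\epsilon/100$ and $\epsilon\le1/2$. By (12) and (14),
$$\sqrt J\,\|z_p\|\ge1+2.9\epsilon,\qquad(1+2\epsilon)\sqrt J\,\gamma\le1+2.04\epsilon .$$

**The image.** Symmetrize $S^0$, which changes none of these norms. Let $x$ be the real image with $\hat x=\sqrt{N\Lambda S^0}$, so that $S=\Lambda S^0+1/(CN)$. The second term adds at most $4/C$ to $\|z_p\|^2$ for every probability vector $p$. For large $\Lambda$ the strict gap persists and contradicts (11). Hence $k>J/(32\epsilon)$, and $J\ge\log n/(12\log\ell)$ gives the theorem. ∎
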